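# Vanishing Exploration and the Collapse of Long Trails in Finite Foraging Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-pheromone foraging swarm of Jarne Ornia, Zufiria and Mazo, the mean field equilibrium becomes optimal as the exploration rate $\varepsilon$ tends to zero. We ask whether a swarm of $n<\infty$ agents can also switch its exploration off. Suppose that evaporation is slow and that nest and food are far enough apart. On any such graph, we prove that the long-run fraction of time in which the whole swarm circulates along a given shortest path is at most $e^{Kn}\varepsilon$. Suppose further that this path is unique, that $n$ is at least its length, and that the exploration rates $\varepsilon_t$ decrease to zero. Then the optimal delivery rate is attained with positive probability if and only if $\sum_t\varepsilon_t<\infty$, the reverse of the usual rule for annealing. On corridors, $O(\log(1/\varepsilon))$ agents prevent the failure, so the exponential dependence on $n$ is of the right order. In two more restricted settings we show that the delivery of food itself dies out.

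## 1. INTRODUCTION

Agents that learn a route have to explore, and every exploratory move costs time once the route is known. The standard remedy is to lower the exploration rate gradually. In reinforcement learning [9] and in simulated annealing [10], the guarantees require that this is not done too fast.

We study this remedy for foraging by stigmergy, where agents coordinate only through marks left in the environment. Following Panait and Luke [2], agents looking for food lay one pheromone and follow a second, and agents returning to the nest do the opposite. Jarne Ornia, Zufiria and Mazo [1] analysed an $\varepsilon$-greedy swarm of this kind on a graph. They showed that the stationary distribution of its mean field limit lies within $O(\varepsilon)$ of the optimal distribution on shortest paths [1, Theorem 6]. They studied finite swarms by simulation, at one fixed value of $\varepsilon$.

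Other guarantees concern different models. Adams, Jarne Ornia and Mazo [3] prove exploration results for a related swarm of robots, and leave its long-run foraging behaviour open. Convergence to shortest paths is known on certain graphs for ants released one at a time [4, 5] and for deterministic flows [6]. Failures have also been reported. Malíčková, Yates and Boďová [7] observed in simulations that the two kinds of ants can trap each other, and Manoj and Ganga Prasath [8] found an aggregated phase in a continuum model. To our knowledge, the limit of vanishing exploration has not been studied for the finite swarm of [1].

This work has two aims.

1. We show that, under slow evaporation and on long trails, every finite swarm loses its trail as exploration vanishes (Theorem 1). We determine which decreasing schedules can avoid this (Theorem 2), and give conditions under which deliveries stop for good (Theorem 3).
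2. We show that on corridors $O(\log(1/\varepsilon))$ agents prevent the loss (Theorem 4). On a long path with fast evaporation and generic parameters, this order separates efficiency near zero from efficiency near one (Theorem 5).

The mechanism is as follows. Isolated exploratory moves reshuffle the agents along the trail until a gap opens. One gap sweeps the swarm to the two ends of the trail, and leaving them takes two exploratory moves in quick succession. Comparing the numbers of rare moves needed to enter and to leave a state is the method of stochastic stability [11, 12]. The order of the small noise and large population limits has also been studied in that setting [13].

## 2. Preliminaries

### 2.1 Notation

Let $\mathcal G$ be a finite connected simple graph with distance $\delta$, diameter $\delta^*$ and maximum degree $\Delta$. The nest $\mathcal S$ and the food source $\mathcal T$ are vertices at distance $L\ge2$. The parameters are $\rho,\lambda\in(0,1)$ and $r>0$, and we put
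$$a=1-\rho,\qquad q=1-\rho(1-\lambda),\qquad M=\frac{1+r}{1-\lambda}.$$
A *schedule* is a deterministic nonincreasing sequence $\varepsilon_t\in(0,1)$, $t\ge 0$. Unless stated otherwise, constants may depend on the parameters and the graph. They never depend on the number of agents $n$ or on the schedule.

### 2.2 Rings and Slots

Fix a shortest path $P$ from $\mathcal S$ to $\mathcal T$ and name its vertices $0,1,\dots,L$. Agents are *outbound* (type 1) or *homebound* (type 2). The *ring* consists of the outbound positions $0,\dots,L-1$ followed by the homebound positions $L,\dots,1$, numbered $z=0,\dots,2L-1$.

An agent at ring position $z$ at time $t$ belongs to the *slot* $t-z \bmod 2L$. A *forward* step goes along $P$ towards the agent's goal and preserves its slot. A *backward* step goes along $P$ in the other direction and adds 2 to the slot.

## 3. Foraging Swarm Model

### 3.1 Agent and Weight Dynamics

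The following is System 1 of [1], with the exploration rate allowed to depend on time.

**System 1.** Let $\chi^i_x(t)$ be $1$ if some agent of type $i$ is at vertex $x$ at time $t$, and $0$ otherwise. Let $\gamma_x=r$ for $x\in\{\mathcal S,\mathcal T\}$ and $\gamma_x=0$ elsewhere. The weights evolve by
$$w^i_x(t+1)=a\,w^i_x(t)+\rho\,\chi^i_x(t)\Big(1+\gamma_x+\lambda\max_{y\sim x}w^i_y(t)\Big).\tag{1}$$
At time $t$ each agent independently *explores* with probability $\varepsilon_t$, moving to a uniform neighbour. Otherwise an agent of type $i$ makes a *greedy* step, to a uniformly chosen neighbour maximising $w^{3-i}(t)$.

An outbound agent that steps on $\mathcal T$ becomes homebound at once. A homebound agent that steps on $\mathcal S$ becomes outbound at once, and this is a *delivery*. Unless stated otherwise, all agents start outbound at $\mathcal S$ and all weights start at zero.

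Weights stay in $[0,M]$, and $w^1_{\mathcal T}=w^2_{\mathcal S}=0$ at all times. The update (1) is monotone in $w$ and $\chi$. For given $\chi$ it contracts the supremum distance between weight vectors by the factor $q$, as in [1, Theorem 5]. Unvisited weights all decay by the factor $a$, and no weight decays faster.

### 3.2 Foraging Problem

In [1] the problem counts as solved when the agents keep travelling back and forth on a shortest path. We make this precise.

**Definition 1.** A time $t\ge\ell$ is *$\ell$-steady* if, throughout $[t-\ell,t]$, every agent is on the ring and makes only forward steps. If $D(N)$ deliveries are made by time $N$, the *efficiency* is $e(N)=2L\,D(N)/(nN)$.

Call a step *wasted* if it does not bring the agent closer to its goal, and let $B(N)$ count the wasted steps before time $N$. Each wasted step loses one or two units of progress, so
$$1-\frac{2B(N)}{nN}-O(1/N)\le e(N)\le 1-\frac{B(N)}{nN}+O(1/N).\tag{2}$$
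If $P$ is the only shortest path, then $\ell+\delta^*$ consecutive steps in which nobody wastes a step end at an $\ell$-steady time. In that case
$$\#\{t<N:\ t\text{ is not $\ell$-steady}\}\le(\ell+\delta^*)(B(N)+1).\tag{3}$$

**Assumption 1** (slow evaporation). $\ \rho(2-\rho)<\dfrac{r(1-\lambda^2)}{1+\lambda+r}$.

The values $\rho=0.005$, $\lambda=0.9$, $r=5$ of [1, Table 1] satisfy this assumption.

**Problem 1.** Does a swarm of fixed size solve the foraging problem as its exploration rate tends to zero?

## 4. Greedy Swarm

We first describe the swarm between explorations. The three propositions of this section are proved in the Appendix.

For $g\in\{1,2\}$, call the ring *$g$-full* if the occupied slots are all $2L$ slots ($g=1$) or exactly the $L$ slots of one parity ($g=2$). A pair $(v,t)$ is *scheduled* if forward motion of this full ring occupies $v$ at time $t$. Put
$$\kappa=\frac{\rho}{1-a^g},\qquad \mu=\kappa\lambda,\qquad W_\infty=\frac{\kappa}{1-\mu},\qquad W_v=W_\infty+\frac{\kappa r\mu^v}{1-\mu^2}.$$
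The $W_v$ decrease strictly to $W_\infty>\max(1/2,\rho)$. They satisfy
$$W_0=a^gW_0+\rho(1+r+\lambda W_1),\qquad W_v=a^gW_v+\rho(1+\lambda W_{v-1})\quad(v\ge1).$$
For $g=1$ this is the mean field profile of [1]. Since $W_0-W_2=\kappa r$ and $\mu\le\lambda$, Assumption 1 gives, for both values of $g$,
$$a^2W_0>W_2.\tag{4}$$

The *ideal weights* at time $t$ are $w^1_v=W_v$ for $v<L$ and $w^2_v=W_{L-v}$ for $v>0$ if $(v,t-1)$ is scheduled, and $a$ times these values otherwise. All other ideal weights are zero. They solve (1) under forward motion, and they make the forward step the only greedy one.

**Definition 2.** A state is *$\eta$-settled* if all agents are on the ring, the ring is $g$-full for some $g$, and all weights are within $\eta$ of the ideal ones.

For small $\eta$, contraction shows that a settled state stays settled under greedy steps. It also stays settled under backward steps that empty no slot. On a long trail there is no other way to forage steadily.

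**Proposition 1.** *There is $L_1=L_1(\rho,\lambda,r)$ such that, for $L\ge L_1$, every $\eta>0$ and all sufficiently large $\ell$, the following holds. If $t$ is $\ell$-steady and nobody explored during $[t-\ell,t)$, then the state at time $t$ is $\eta$-settled.*

**Definition 3.** A state is *stalled* if the three conditions below hold and, in case there are outbound agents, so do their mirror images (exchange the two types and the two ends of $P$).

1. Every homebound agent is in $\{L-3,L-2,L-1\}$.
2. We have $w^1_{v+1}>w^1_{v-1}$ for $v=L-5,L-4,L-3$.
3. Each of $w^1_{L-6},\dots,w^1_{L-1}$ exceeds $w^1_x$ for every vertex $x\notin\{L-6,\dots,L-1\}$ with $\delta(x,\mathcal T)\le6$.

The next result says that one gap stalls the whole swarm, whatever its size.

**Proposition 2.** *Let Assumption 1 hold. There is $m_0=m_0(\rho,\lambda,r)\ge7$, and for each $L$ an $\eta>0$, with the following property. Let $m_0\le m\le L-m_0$ and let $(m,0)$ be scheduled. Suppose the state at time $0$ is $\eta$-settled except that there is no outbound agent at $m$. If nobody explores during $[0,L)$, then the state at time $L$ is stalled.*

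A *double exploration* consists of two explorations by the same agent at most three steps apart.

**Proposition 3.** *Let $L\ge14$. From a stalled state, there is no delivery and no settled state until a double exploration occurs.*

We put $L_0=\max(L_1,4m_0)$. For $L\ge L_0$ we fix $\eta\le1/8$ small enough for the statements above. We then fix $\ell$ as in Proposition 1, with $Mq^\ell\le\eta$. From now on we write simply *settled* and *steady*.

## 5. Vanishing Exploration

We need to know where on the ring the next exploration takes place.

**Lemma 1.** *Let $\sum_t\varepsilon_t=\infty$ and $\varepsilon_\tau\le1/(4Ln)$. Let $\theta\ge\tau$ be the first time at which somebody explores. Fix an agent and a residue class modulo $2L$. The probability that $\theta$ is in this class and that only this agent explores at $\theta$ lies between $1/(8Ln)$ and $1/(Ln)$. Moreover, $E\sum_{t=\tau}^{\theta}\varepsilon_t\le 4/(3n)$.*

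*Proof.* Put $b_t=\varepsilon_t\prod_{s=\tau}^{t-1}(1-\varepsilon_s)^n$, so that the expectation equals $\sum_t b_t$. The probability that $\theta=t$ and only the given agent explores is $b_t(1-\varepsilon_t)^{n-1}\in[\frac34b_t,b_t]$. Hence $\frac34nb_t\le\Pr\{\theta=t\}\le nb_t$, and summing gives $1/n\le\sum_tb_t\le4/(3n)$. As $b_t$ is nonincreasing, its sum over a residue class differs from $\frac1{2L}\sum_tb_t$ by at most $b_\tau\le1/(4Ln)$. ∎

Our main result bounds the total exploration that steady foraging can withstand.

**Theorem 1.** *Let Assumption 1 hold and let $L\ge L_0(\rho,\lambda,r)$. There is a constant $K$ such that, for all $n$, all schedules and all $N$,*
$$E\sum_{t<N}\varepsilon_t\,\mathbf 1\{t\text{ is steady}\}\ \le\ e^{Kn}\Big(1+\sum_{t<N}\varepsilon_t^2\Big).\tag{5}$$

*Proof.* Write $\Sigma=\sum_{t<N}\varepsilon_t^2$. By Proposition 1, a steady time that is not settled has an exploration in the preceding $\ell$ steps. Such times contribute at most $n\ell\Sigma$. Times with $\varepsilon_t>1/(4Ln)$ contribute at most $4Ln\Sigma$. It remains to bound the contribution of settled times with $\varepsilon_t\le1/(4Ln)$. We may make the schedule constant after time $N$, so that Lemma 1 applies.

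We cover these times by *trials*. A trial starts at the first such time not yet covered. Choose an occupied slot with the fewest agents, say $k\le n/L$ of them. The trial lasts through the next $k$ times at which somebody explores, and for $L$ further steps. By Lemma 1, the conditional expectation of $\sum\varepsilon_t$ over a trial is at most $2$.

The trial *succeeds* if both of the following hold:

- at each of the $k$ times the only explorer is a remaining member of the chosen slot, which is outbound at $m_0-1$ and steps backward;
- nobody explores in the last $L$ steps.

In a successful trial the state stays settled until the slot is emptied, and Proposition 2 then produces a stalled state. By Lemma 1 and the bound $n^k/k!\le e^n$, the conditional probability of success is at least
$$\frac34\cdot\frac{k!}{(8Ln\Delta)^k}\ \ge\ \frac34\,e^{-n}(8L\Delta)^{-n/L}=:p.$$

Let $R$ be the number of trials started before $N$. By Proposition 3, a double exploration separates each success from the next trial. The expected number of double explorations starting before $N$ is at most $3n\Sigma$. Therefore $p\,E[R]\le1+3n\Sigma$. Adding back the times with large $\varepsilon_t$, we obtain
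$$E\sum_{t<N}\varepsilon_t\,\mathbf 1\{\text{the state at $t$ is settled}\}\le\frac2p(1+3n\Sigma)+4Ln\Sigma.\tag{6}$$
This gives (5). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\varepsilon_t\equiv\varepsilon$. Then*
$$\limsup_{N\to\infty}\frac1N\,E\,\#\{t<N:\ t\text{ is steady}\}\le e^{Kn}\varepsilon.$$
*If $P$ is the only shortest path and $\varepsilon\le e^{-Kn}/2$, then $\limsup_N E\,e(N)\le1-c/n$ for a constant $c>0$.*

*Proof.* Divide (5) by $N\varepsilon$. Then apply (3) and (2). ∎

For every $n$, the fraction of steady times thus tends to zero in the very limit that makes the mean field optimal. Lowering the rate gradually does not help.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $n\ge L$ and $\varepsilon_t\to0$.*

1. *If $\sum_t\varepsilon_t<\infty$, then with positive probability all large times are steady.*
2. *If $\sum_t\varepsilon_t=\infty$, then almost surely the steady times have lower density zero.*

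*In particular, if $P$ is the only shortest path, then $\Pr\{e(N)\to1\}>0$ if and only if $\sum_t\varepsilon_t<\infty$.*

*Proof.* (1) For $j=0,\dots,L-1$, let agent $j$ go from $0$ to $1$ and back $j$ times, and then move forward. Let any remaining agents copy agent $0$. With positive probability this happens up to time $2L+\ell$, and by contraction the state is then settled. Since $\prod_t(1-\varepsilon_t)^n>0$, with positive probability nobody explores again.

(2) Let
$$X_N=\frac{\sum_{t<N}\varepsilon_t\mathbf 1\{t\text{ is steady}\}}{\sum_{t<N}\varepsilon_t}.$$
By (5), $E X_N\to0$, so Fatou's lemma gives $\liminf X_N=0$ almost surely. Since $\varepsilon_t$ is nonincreasing with divergent sum, summation by parts shows that $\liminf X_N$ is at least the lower density of the steady times.

The last assertion follows from (2) and (3). ∎

### 5.1 On the loss of food

Theorem 1 does not say how much food is delivered at unsteady times. Under further hypotheses, a swarm that starts out optimal is likely to stop delivering altogether.

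**Theorem 3.** *Let Assumption 1 hold, with $\rho(1+r)\le1/4$ and $L\ge L_0$. Suppose that $P$ is the only shortest path, and that every neighbour of $\mathcal S$ or $\mathcal T$ outside $P$ is adjacent to an inner vertex of $P$. Start from a settled state with $g=1$, and let $\sum_t\varepsilon_t=\infty$. Then, for a constant $C$,*
$$\Pr\{\text{only finitely many deliveries are ever made}\}\ \ge\ 1-\frac{64m_0}{L}-Cn^2\sum_t\varepsilon_t^2 .$$

The hypotheses on the graph hold when $\mathcal S$ and $\mathcal T$ are two corners of a large equilateral triangle in the triangular lattice. For any $n$, the last term is small when $\varepsilon_t=1/(t+t_*)$ with $t_*$ large.

*Proof.* Taking $C\ge16L^2$, we may assume $\varepsilon_0\le1/(4Ln)$. Let $h=\ell+L+3$. Let $F$ be the event that two explorations, by any agents, occur at most $h$ steps apart. Then $\Pr(F)\le n^2(h+1)\sum_t\varepsilon_t^2$.

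Consider an isolated exploration from a settled state. If the explorer leaves $P$, it reaches a neighbour of an inner vertex of $P$, so its next greedy step returns it to the ring. The mark it leaves is at most $\eta+\rho M\le\eta+W_\infty/4$. When this mark appears, every weight of the same type on $P$, apart from the one that is identically zero, is at least $\frac34W_\infty-\eta$. The mark is smaller than these weights and decays at the fastest possible rate. It therefore affects no greedy step, no update on $P$, and no condition of Definition 3.

Call an exploration *emptying* if the explorer is alone in its slot and does not step forward. After an isolated exploration that is not emptying, the ring stays full and the state is settled again $h$ steps later.

Call a ring position *central* if it is the outbound position $m-1$ with $m_0\le m\le L-m_0$, or the mirror image of one. An isolated emptying exploration from a central position leads to a stalled state. For a backward step this is Proposition 2. An explorer that leaves $P$ from $m-1$ returns at $m-1$ or $m$, because $P$ is the only shortest path. Both positions are then occupied anyway, so Proposition 2 applies again. Outside $F$, Proposition 3 shows that no further delivery is made.

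Now consider time $0$, or the time $h$ steps after an exploration. Suppose that all explorations so far were isolated and none was emptying, and let $k$ slots hold a single agent. By Lemma 1, the next exploration is by one agent and is emptying

- from a central position with probability at least $k(L-2m_0)/(8Ln)$;
- from another position with probability at most $4km_0/(Ln)$.

The second probability is at most $64m_0/L$ times the first. Sum over the successive explorations. It follows that, outside $F$, a first emptying exploration that is not central has probability at most $64m_0/L$.

Finally, from every settled state a slot is later emptied with probability at least $p$, as in the proof of Theorem 1. By Lévy's zero–one law, an emptying exploration occurs almost surely outside $F$. ∎

## 6. Corridors

Corollary 1 shows that steady foraging needs at least of order $\log(1/\varepsilon)$ agents. We now show that this order can suffice. A *corridor* is the path $P$ together with, for some of its edges or none, a new vertex adjacent to both ends of the edge.

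**Theorem 4.** *Let $\mathcal G$ be a corridor and let $\rho,\lambda,r$ be arbitrary. There is a constant $C$ such that, if $\varepsilon_t\equiv\varepsilon\le1/2$ and $n\ge C\log(1/\varepsilon)$, then*
$$\liminf_N E\,e(N)\ge1-6\varepsilon.$$
*Moreover, for every $\ell$, each sufficiently large time is $\ell$-steady with probability at least $1-(n+2)(\ell+1)\varepsilon$.*

*Proof.* Take $g=1$ if $\mathcal G$ has a triangle. Otherwise take $g=2$; then all agents are always in even slots, and only these slots are considered. Call a time *good* if the ring is $g$-full at that time and at the preceding $h$ times.

For a large constant $h$, every greedy step at a good time is the unique step towards the goal. For $g=2$ this follows from contraction. For $g=1$, induction gives $w^1_x\le W_{\delta(\mathcal S,x)}$ at all times. Monotonicity and contraction give $w^1_v\ge W_v-Mq^h$ for $v<L$ at good times. The mirror bounds hold for $w^2$.

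At good times, therefore, the agents move as independent copies of one Markov chain $Q$. This chain explores with probability $\varepsilon$ and otherwise steps towards the goal.

*Mixing of slots.* Fix a ring position at which one exploration delays an agent by $g$ steps, through a triangle or by a backward step. Let $J=\lceil2L/\varepsilon\rceil$ and $t_1=2L(J+2)$. From any start, an agent reaches a prescribed slot by making $j<2L$ such delays, in $j$ of its first $J$ laps, and no other exploration before time $t_1$. This has probability at least
$$\binom Jj(\varepsilon/4)^j(1-\varepsilon)^{t_1}\ge4^{-2L}(1-\varepsilon)^{t_1}\ge c>0,$$
uniformly in $\varepsilon\le1/2$. By the Markov property, a copy of $Q$ is in any prescribed slot with probability at least $c$ at every time $t\ge t_1$.

*Building the trail.* From any state, $2L/g$ chosen agents can be led into distinct slots in a bounded number of steps, and then forward for $h$ steps. Ask that they do so by exploring at every step, and that they do not explore during the next $t_1$ steps. This *attempt* takes a time $b=O(1/\varepsilon)$. Whatever the past, it succeeds with probability at least $\varepsilon^k$, for a constant $k$.

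During the last $t_1$ steps of a successful attempt, the chosen agents keep the ring full. The other agents follow independent copies of $Q$ from the start of these steps until the ring first fails to be full. The probability of such a failure within $H$ steps after the attempt is thus at most $2LH(1-c)^{n-2L}$.

*Conclusion.* Given a large $t$, put $H=b\lceil\varepsilon^{-k-1}\rceil$ and divide the preceding $H$ steps into attempts. Then
$$\Pr\{t\text{ is not good}\}\le e^{-1/\varepsilon}+2LH^2(1-c)^{n-2L}\le2\varepsilon$$
if $C$ is large. Each late step is therefore wasted with probability at most $3\varepsilon$, and (2) gives the first claim. For the second, note that $\ell+1$ consecutive good times without exploration end at an $\ell$-steady time. ∎

With fast evaporation we can also determine the long-run efficiency below the threshold.

**Theorem 5.** *Let $\mathcal G=P$ with $L\ge14$, and fix $r>0$. For Lebesgue almost every $(\rho,\lambda)$ with $a^2M<\rho$, there is a constant $K$ such that, for all $n$ and all constant rates $\varepsilon$,*
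$$\limsup_N E\,e(N)\le e^{Kn}\varepsilon.$$

Together with Theorem 4, this shows that in this setting, as $\varepsilon\to0$, the long-run efficiency tends to $0$ for $n\le c\log(1/\varepsilon)$ and to $1$ for $n\ge C\log(1/\varepsilon)$.

*Proof.* Here $g=2$. We proceed in three steps.

*Step 1: settled times are rare.* We replace Proposition 2 by a gap at the nest. Start with ideal weights and with no outbound agent at the scheduled pair $(0,0)$.

By induction on $t$, the outbound agents at time $t$ occupy the scheduled vertices $v\ge t+2$, and the homebound agents those with $v\ge t$. Indeed, every agent at $v\ge t+2$ sees ideal weights and steps forward. For $1\le t\le L-2$, the homebound agents at $v=t$ step backward, because
$$w^1_{t-1}=a^2W_{t-1}<\rho<W_{t+1}=w^1_{t+1}.$$
At time $L-1$ all agents are homebound at $L-1$. Moreover $w^1_{v-1}/w^1_{v+1}=a^2W_{v-1}/W_{v+1}<1$ for $1\le v\le L-2$. The state is stalled.

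All these inequalities are strict, so the same happens for weights within a small $\eta$ of the ideal ones. The proof of (6) now applies, with the backward steps made by homebound agents at vertex $1$. Hence the long-run expected fraction of settled times is at most $e^{K'n}\varepsilon$.

*Step 2: there are no ties.* Each weight is given by one of countably many polynomials in $(\rho,\lambda)$, determined by the visits and by the maximisers in (1). At $\lambda=0$ the polynomial for $w^i_x(t)$ is
$$(1+\gamma_x)\,\rho\sum_{s<t}\chi^i_x(s)(1-\rho)^{t-1-s}.$$
Its degree determines the time of the first visit. On a path, a given type first visits different vertices at different times. So for almost every $(\rho,\lambda)$, positive weights of one type at different vertices are never equal. After the first delivery, every greedy step is therefore unique.

*Step 3: greedy deliveries need a settled state.* Suppose a greedy delivery occurs at time $t$, and let $s\le t-2$ be the last earlier time with an outbound agent at $0$. If $s\le t-4$, that agent was at $2$ at time $s+2$. Then
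$$w^1_0(t-1)\le Ma^{t-2-s}<\rho a^{t-4-s}\le w^1_2(t-1),$$
which contradicts the delivery. Hence $s=t-2$. After the first delivery, an outbound agent never steps greedily onto $0$. So if nobody explored at time $t-3$, there was also a delivery at time $t-2$.

Choose $\ell$ with $Mq^\ell\le\eta$. Consider a delivery that ends a window of $\ell+2L+4$ steps without exploration, all of them after the first delivery. By the above, deliveries occur at every second step of the window. Agents that share a ring position stay together, and each agent needs $2L$ steps between deliveries. Thus $L$ delivery times within $2L$ steps require $L$ occupied positions at the start of those steps.

The ring is therefore 2-full at $\ell+1$ consecutive times of the window. The state becomes settled and is still settled at the delivery. Apart from a bounded number of exceptions, each delivery time is thus settled or follows an exploration by at most $\ell+2L+4$ steps. At most $n$ deliveries occur at once, so
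$$\limsup_N E\,e(N)\le2L\big(e^{K'n}+n(\ell+2L+4)\big)\varepsilon. \qquad ∎$$

## 7. Discussion

In the mean field every vertex is reinforced all the time, and only the reward shapes the weights. In a finite swarm the weights also record how recently a vertex was visited. The influence of the reward decays geometrically along the trail, so far from both ends one missed visit outweighs it. Lowering $\varepsilon$ postpones the first gap to a time of order $1/\varepsilon$, but it postpones recovery to a time of order at least $1/\varepsilon^2$. For the design of such swarms, this suggests keeping the exploration rate above a floor that is exponentially small in the number of agents.

The results have limits. We have not optimised $L_0$, and we make no claim about the $20\times20$ grid simulated in [1]. When there are several shortest paths, Theorem 1 applies to each of them, but not to a swarm spread over several at once. On general graphs with a unique shortest path, the long-run loss of efficiency that we prove is only $c/n$; total loss is proved under the hypotheses of Theorems 3 and 5. We do not know whether Theorem 5 extends to slow evaporation, or whether Theorem 4 extends to wide grids.

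## Appendix: Proofs

**Proof of Proposition 1.** Let $\xi$ be the $2L$-periodic indicator of the occupied slots, which do not change during the window. It suffices to show that $\xi$ has period 2, since contraction then brings the weights within $Mq^\ell$ of the ideal ones.

By contraction, (1) with $\chi^1_v(t)=\xi(t-v)$ has a unique $2L$-periodic solution $u$. It vanishes off $P$, and $w^1$ approaches it geometrically. A homebound agent in slot $\sigma$ is at $v$ at the times $t\equiv\sigma-v$, and its greedy step is forward. There are finitely many patterns $\xi$, so for large $\ell$ this forces
$$u_{v-1}(\sigma-v)\ge u_{v+1}(\sigma-v)\qquad\text{whenever }\xi(\sigma)=1,\ 0<v<L.\tag{7}$$

*Comparison with a travelling wave.* For $0<v<L$,
$$u_v(t)=\rho\sum_{j\ge1}a^{j-1}\xi(t-v-j)\Big(1+\lambda\max_\pm u_{v\pm1}(t-j)\Big).$$
Let $f$ be the $2L$-periodic solution of
$$f(s)=\rho\sum_{j\ge1}a^{j-1}\xi(s-j)\Big(1+\lambda\max_\pm f(s-j\pm1)\Big),$$
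which exists because the right side is a $\lambda$-contraction. Then $0<f\le1/(1-\lambda)$ and
$$f(s+1)=af(s)+\rho\,\xi(s)\Big(1+\lambda\max_\pm f(s\pm1)\Big).\tag{8}$$

Put $d_v=\max_t|u_v(t)-f(t-v)|\le M$. Since $\rho\sum_ja^{j-1}\xi(s-j)\le\min(1,f(s))$, subtracting the two series gives
$$|u_v(t)-f(t-v)|\le\lambda\max(d_{v-1},d_{v+1})\min(1,f(t-v)).$$
Hence $d_v\le M\lambda^{\min(v,L-v)}$, and then $|u_v(t)-f(t-v)|\le M\lambda^{\min(v,L-v)}f(t-v)$.

Let $\beta=M\lambda^{L/8-1}$ and apply (7) with $L/8\le v\le7L/8$ and $s=\sigma-2v$. We obtain
$$f(s+1)\ge(1-2\beta)f(s-1)\tag{9}$$
for every $s$ at circular distance at least $L/4$ from an occupied slot of the same parity.

*Extension to a parity class.* Take $L$ so large that $1-2\beta>a^2$. Then (8) and (9) exclude $\xi(s-1)=\xi(s)=0$. Starting from an occupied slot $\sigma$, we thus find occupied slots within distance 1 of $\sigma-2\lfloor L/3\rfloor$ and of $\sigma-4\lfloor L/3\rfloor$. For large $L$ these three slots are pairwise more than $L/2$ apart, and two of them have the same parity. So (9) holds for every $s$ of that parity.

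By periodicity, the values of $f$ on the other parity class are within a factor $(1-2\beta)^L$ of one another. They all equal $F+o(1)$ for some number $F$, where $o(1)\to0$ as $L\to\infty$, uniformly in $\xi$.

*Identification of the pattern.* For $s$ in the first class, apply (8) at $s-1$ and at $s$. There are four cases for $(\xi(s-1),\xi(s))$.

- Case $(0,0)$. Here $F=a^2F+o(1)$, so $F=o(1)$.
- Case $(0,1)$. Here $F=a^2F+\rho(1+\lambda F)+o(1)$, so $F=\frac1{2-\rho-\lambda}+o(1)$.
- Case $(1,0)$. Here $f(s)=F/a+o(1)$ and $f(s-2)\le F/a+o(1)$. Thus $F/a=aF+\rho(1+\lambda F/a)+o(1)$, so $F=\frac a{2-\rho-\lambda}+o(1)$.
- Case $(1,1)$. Each of the two steps multiplies $\frac1{1-\lambda}-f$ by at most $a/(1-\rho\lambda)<1$, so $F=\frac1{1-\lambda}+o(1)$.

The four limits are distinct. For large $L$, the same case therefore occurs for every $s$, and $\xi$ has period 2. ∎

**Proof of Proposition 2.** Choose $m_0\ge7$ so that $W_{m_0}-W_\infty<a\rho^2/2$ for both values of $g$. For $u,u'\ge m_0$ this gives
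$$(1-a\rho)W_u<W_{u'},\qquad a^2W_u<a^2W_\infty+\rho(1-a^2).\tag{10}$$
We first take the initial weights to be ideal. The agents then stay on $P$, at scheduled pairs. By monotonicity, no weight ever exceeds its ideal value.

*The gap spreads.* Say that a type *misses* a scheduled pair if none of its agents is there. Let $t_0=L-m$. We claim that the missed pairs are
$$\text{outbound: }\ v=m+t\ \text{ or }\ |v-m|\le t-4;\qquad\text{homebound: }\ |v-m|\le t-2.\tag{11}$$
The claim is for $t<t_0$ on the right of $m$, and for $t\le m+1$ on the left. The two sides separate before either reaches an end of $P$.

We argue by induction on $t$. In the ideal solution each weight is fed by its larger neighbour. In the pattern (11), the first miss at this neighbour comes at most one step before the first miss at the vertex it feeds. Hence every weight is ideal up to and including the time of its first miss. Each miss of $w^2$ multiplies its ratio to the ideal value by $a^g$. With (10), this determines all the steps.

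| Agents present at $(v,t)$ | Weights at time $t$ | Step |
|---|---|---|
| homebound, $v\le m$ or $v>m+t$ | $w^1_{v-1}$ is ideal | forward |
| homebound, $v>m$, $v\in\{m+t-1,m+t\}$ | $w^1_{v+1}$ is ideal; $v-1$ was missed at $t-1$ or $t-2$, so $w^1_{v-1}\le(1-a\rho)W_{v-1}$ | backward |
| outbound, $v\ge m$ | $w^2_{v+1}$ has had no more misses than $w^2_{v-1}$ | forward |
| outbound, $v<m$, $v\le m+1-t$ | $w^2_{v+1}$ is ideal | forward |
| outbound, $v<m$, $v\in\{m+2-t,m+3-t\}$ | $w^2_{v-1}$ is ideal; $w^2_{v+1}\le aW_{L-v-1}$ | backward |

These steps produce (11) at time $t+1$. The only exception to the table is at time $t_0-1$, when the homebound agents at $L-1$ step forward because $w^1_L=0$.

*The nest end.* At time $m+1$ all agents left of $m$ are outbound and lie in $\{0,1,2\}$. From then on $w^2$ only evaporates there. By (11) and (10),
$$\frac{w^2_{v+1}}{w^2_{v-1}}=\frac{a^2W_{L-v-1}}{W_{L-v+1}}<1\qquad(2\le v\le m-1).$$
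So these agents remain in $\{1,2\}$ from time $m+2$ on, and the mirror conditions of Definition 3 hold.

*The food end.* At time $t_0$ the homebound agents right of $m$ lie in $\{L-2,L-1\}$. The outbound ones occupy the scheduled vertices among $L-3,L-2,L-1$. The weight $w^2(t_0)$ is ideal at $L-2$, $L-1$ and $L$. If $g=1$, then $w^2_{L-1}(t_0+1)$ is ideal too, since $L-1$ is visited at time $t_0$.

On its remaining way, each outbound agent thus sees the ideal weight in front of it, except at $L$, where it sees at least $a^2W_0$. By (4), all of them move forward and reach $\mathcal T$ by time $t_0+3$, whichever way the homebound agents move meanwhile. At that time all agents right of $m$ are homebound and lie in $\{L-5,\dots,L\}$.

It remains to find the trace that the outbound agents leave. Each $x\in\{L-6,\dots,L-2\}$ is missed by them at time $x-m$. It is visited at the scheduled times among the next three, and never again. Let $Z_x\le W_x$ be $w^1_x$ just after the last visit.

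Just after the miss, $w^1_x\ge a^2W_\infty$. At each later visit, $w^1_{x+1}\ge a^2W_\infty$ as well, because this weight equalled $W_{x+1}$ at most two steps earlier. Each visit therefore leaves $w^1_x$ at least
$$a^g\cdot a^2W_\infty+\rho(1+\lambda a^2W_\infty)=a^2W_\infty+\rho(1-a^2).$$
By (10), from time $t_0+3$ on we have
$$\frac{w^1_{v-1}}{w^1_{v+1}}=\frac{a^2Z_{v-1}}{Z_{v+1}}<1\qquad(L-5\le v\le L-3).$$
The homebound agents are then in $\{L-3,L-2,L-1\}$ from time $t_0+5$ on. Weights off $P$ are zero, so the state at time $L$ is stalled.

*Perturbation.* We have used finitely many strict inequalities between weights, over finitely many occupation patterns. None of them depends on $n$. For a given pattern, (1) does not increase distances between weight vectors. So the same inequalities hold if the initial weights are within a small enough $\eta$ of the ideal ones. ∎

**Proof of Proposition 3.** While all outbound agents stay within distance 5 of $\mathcal S$, the weights $w^1$ within distance 6 of $\mathcal T$ only evaporate. Conditions 2 and 3 of Definition 3 then persist, and greedy steps keep a homebound agent in $\{L-3,L-2,L-1\}$.

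An exploration takes such an agent to a neighbour of this set. By condition 3, its next greedy step ends in $\{L-5,\dots,L-1\}$. By conditions 2 and 3, two further greedy steps return it to the set. It stays within distance 5 of $\mathcal T$ throughout.

The mirror argument applies to the outbound agents. By induction on time, both confinements hold until a double exploration occurs. Until then nobody changes type and the vertices $6$ and $7$ are empty, so the state is not settled. ∎
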